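# A SHORT PROOF OF THE DISTANCE BOUND FOR DUAL TRANSHIPMENT POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Cosares proved that, in the dual of a transhipment problem on a directed graph $G=\{N,E\}$, every feasible basis lies within $\min(|E|-|N|+1,\ |N|(|N|-1)/2)$ pivots of any feasible branching. They deduced the Hirsch bound $(|N|-1)^2$ for complete directed graphs. Their distance theorem is proved here by a short deletion–contraction induction, which has no case analysis and includes degenerate instances. The Hirsch bound follows. Short proofs are also given of their other two theorems: the tight bound on the number of feasible bases of a nondegenerate instance on a complete graph, and the pivot bound for Dantzig's rule when all demands are positive.

**Key words.** linear programming, network flows, Hirsch conjecture, deletion and contraction

**AMS subject classifications.** 90C08, 90C35, 52B05

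## 1. Introduction

Let $G$ be a connected directed graph with nodes $N=\{0,1,\dots,m\}$ and edges $E$. Each edge $e$ has a cost $c_e$, and each node $i\neq0$ has a demand $b_i$. The transhipment problem, TP, asks for a cheapest nonnegative flow whose net inflow at each node $i\neq0$ is $b_i$. Its dual is

$$\text{DTP:}\quad \text{Max}\ \sum_{i=1}^m b_iy_i$$

$$\text{subject to:}\quad y_j-y_i\le c_e\quad\text{for } e=(i,j)\in E,\qquad y_0=0.$$

The bases of DTP are the spanning trees of $G$. The central result of Adler and Cosares [AdCo90, Theorem 2] is that a feasible branching can be reached from any feasible basis in at most

$$\min\left(|E|-|N|+1,\ \binom{|N|}{2}\right)$$

pivots. Their Hirsch bound for complete graphs and their analysis of the simplex method both rest on it.

Earlier, Balinski [Bal84] had proved the Hirsch bound for dual transportation polyhedra on complete bipartite graphs. For arbitrary connected graphs, Borgwardt, Finhold and Hemmecke [BFH16] join any two vertices in at most $\min((|N|-1)|E|,\ |N|^3/6)$ steps. They insert the edges of the target tree one at a time and contract them. They treat degeneracy by perturbation, so their bound concerns vertices rather than prescribed bases. We know of no proof of the Adler–Cosares bound other than the original.

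That proof starts from the maximal solution of a Leontief system [CoVe72] and uses two lemmas to identify variables that have reached their maximal values. It then distinguishes three kinds of entering edge. An edge of the third kind must be refused, and a substitute is found by a backward search through the target branching.

We keep the kind of pivot used in [AdCo90], and the count $m+(m-1)+\cdots+1$. The rest is replaced by one observation:

> The constraint of an edge at node $0$ involves only one variable. If the variables never decrease along a sequence of solutions, and this constraint holds at both ends of the sequence, then it holds throughout.

So the unwanted edges at node $0$ can be deleted *before* any pivot is made. The edges that remain there belong to the target, and one of them can be contracted. Contracting a common edge is the device used in [BFH16], and bounding distances by deletion and contraction is in the spirit of Provan and Billera [PrBi80].

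In § 2 we fix notation. In § 3 we count feasible bases. Section 4, which depends only on § 2, contains the main proof and the Hirsch bound. In § 5 we treat Dantzig's rule. Theorems 1–4 are numbered to match those of [AdCo90], and no result of that paper is assumed.

## 2. Preliminaries

We allow loops and parallel edges, since contraction creates them. The *complete* directed graph has exactly one edge $(i,j)$ for each ordered pair of distinct nodes.

The *slack* of $e=(i,j)$ at $y$ is $c_e-y_j+y_i$, and $e$ is *tight* if its slack is zero. A *tree* is a spanning tree of $G$, with directions ignored. The *solution* of a tree $T$ is the unique vector $y(T)$ with $y_0=0$ that makes every edge of $T$ tight. The tree is *feasible* if its solution satisfies all the constraints. An instance is *nondegenerate* if, for every feasible tree $T$, only the edges of $T$ are tight at $y(T)$. A *branching* is a tree that contains a directed path from $0$ to every node.

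A *pivot* passes between two feasible trees that differ by the exchange of one edge. The *distance* between two feasible trees is the least number of pivots joining them. A sequence of trees is *ascending* if no coordinate of the solution ever decreases along it.

We use two operations.

*Raising.* An edge $e$ of a tree $T$ *cuts off* the node set $W$ of the component of $T-e$ that does not contain $0$. To *raise* $W$ is to add the same amount $\Delta\ge0$ to every $y_i$ with $i\in W$. The edges of $T-e$ stay tight. The slacks of the edges directed into $W$ from outside fall by $\Delta$, and no other slack falls. If we stop when such an edge $f$ is tight, we have the solution of the tree $T-e+f$.

*Contraction.* Let $g=(i,j)$ be an edge of a branching $T^*$. Substituting $y_j=y_i+c_g$ in the constraints gives an instance of DTP on the contracted graph $G/g$, which has one node fewer and one edge fewer. Its feasible trees are exactly the sets $T-g$, where $T$ is a feasible tree of $G$ containing $g$. The tree $T^*-g$ is a branching of $G/g$. An ascending sequence in $G/g$ remains ascending when $g$ is put back.

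Two textbook facts [AMO93] are used, the first in Theorem 1 and the second in Theorem 3. The main theorem needs neither.

**(A)** If TP and DTP are both feasible, there is an optimal basis, that is, a feasible tree carrying a nonnegative flow that meets the demands.

**(B)** If DTP is feasible and every node can be reached from $0$, there is a feasible branching (a shortest path tree).

## 3. The number of feasible trees of DTP

Call $d\in\mathbb Z^N$ a *degree vector* if $d\ge0$ and $\sum_i d_i=m$. There are $\binom{2m}{m}$ degree vectors, and the out-degrees of any tree form one.

Counting bases by their degrees is an established method; see [BaRu84], [AdCo90], [Post09] and [GoPe17]. We obtain both the bound and its tightness from the demands

$$b^d_i=1-d_i-\frac1{m+1},\qquad i\in N,$$

which sum to zero. The fractional shift is akin to the perturbation behind strongly feasible bases [Cunn76] and to the shifted lattice points of [Post09].

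For demands summing to zero, a tree $T$ carries a unique flow, possibly with negative entries, that meets them. Its value on $e$ is the total demand of $H_e$, the component of $T-e$ containing the head of $e$.

**LEMMA 1.** *If a tree $T$ has out-degree vector $d$, then its flow for the demands $b^d$ lies strictly between $0$ and $1$ on every edge of $T$.*

*Proof.* The tree edges with tail in $H_e$ are exactly the $|H_e|-1$ tree edges inside $H_e$. So the total demand of $H_e$ is $1-|H_e|/(m+1)$. □

**THEOREM 1.** *A nondegenerate instance of* DTP *has at most $\binom{2m}{m}$ feasible trees. Some nondegenerate instance on the complete directed graph attains this bound.*

*Proof.* Let $T$ be a feasible tree with out-degree vector $d$. Its flow for $b^d$ is positive on every edge of $T$. By complementary slackness, $y(T)$ is the unique optimum of DTP for the demands $b^d$. Thus $d$ determines $y(T)$, which determines $T$ by nondegeneracy. This proves the bound.

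Now number the edges of the complete graph $1,2,\dots$, and give edge $k$ the cost $1+2^{-k}$. Then $y=0$ is feasible. No nonempty signed sum of distinct costs is an integer, so tight edges never form a cycle, and the instance is nondegenerate. No node of a feasible tree has both an incoming and an outgoing tree edge, because tree edges $(h,i)$ and $(i,j)$ would give $y_j-y_h>2>c_{(h,j)}$.

Let $d$ be any degree vector. TP is feasible on the complete graph, so by (A) some feasible tree $T$ has a nonnegative flow $x$ for $b^d$. Let $d'$ be the out-degree vector of $T$, and let $x'$ be its flow for $b^{d'}$. Then $x-x'$ is the flow on $T$ for the integer demands $d'-d$, so it is integral. Its entries exceed $-1$ by Lemma 1, so they are nonnegative.

If $d'_i>0$, then $i$ has no incoming tree edge, so its net inflow $d'_i-d_i$ is at most $0$. If $d'_i=0$, then $d'_i\le d_i$ trivially. Both vectors sum to $m$, so $d'=d$. Hence every degree vector occurs. □

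## 4. The distance between feasible trees of DTP

We come to the main theorem. No nondegeneracy is assumed from here on. Since $|N|=m+1$, the bound below is the one stated in § 1.

**THEOREM 2.** *Let $T^*$ be a feasible branching and let $T$ be any feasible tree. There is an ascending sequence of pivots from $T$ to $T^*$ of length at most*

$$\min\left(|E|-m,\ \binom{m+1}{2}\right).$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $F$ be the set of edges that meet node $0$ and are not in $T^*$. For now, enforce only the constraints of $G'=G-F$.

Remove the edges of $T\cap F$ from the tree one at a time. To remove $e$, raise the set $W$ that it cuts off in the current tree until an edge of $G'$ directed into $W$ is tight, and put that edge in place of $e$. Some edge of $G'$ is directed into $W$, because $G'$ contains the branching $T^*$. After $|T\cap F|\le\min(|F|,m)$ steps we have a feasible tree of $G'$.

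This tree has an edge $g$ at node $0$, and $g\in T^*$ because $g\notin F$. By induction applied to $G'/g$, we can ascend from this tree to $T^*$, through feasible trees of $G'$, in at most $\min\left(|E|-|F|-m,\ \binom m2\right)$ further steps. The total is within the stated bound.

Finally, each constraint in $F$ involves at most one variable. It holds at both ends of our ascending sequence, so it holds throughout. Hence every tree in the sequence is feasible for $G$. □

Ties between entering edges may be broken arbitrarily. If the edge being removed is $e=(0,j)$, raising $W$ seems to violate the constraint of $e$ itself. The last paragraph of the proof shows that the amount raised is then zero, so such degenerate pivots need no separate treatment.

**COROLLARY.** *If $T$ and $T^*$ in Theorem 2 have $k$ edges in common, their distance is at most $\min\left(|E|-m,\ \binom{m+1-k}{2}\right)$.*

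*Proof.* Contract the $k$ common edges and apply Theorem 2. □

The family of feasible trees does not depend on which node is called $0$, since the edge constraints involve only differences. It is also unchanged if every edge is reversed and $y$ is replaced by $-y$. So the same distance bounds hold for feasible branchings directed out of, or into, any node.

As in [AdCo90], we join two arbitrary feasible trees by passing through a branching.

**THEOREM 3.** *If $G$ is strongly connected, any two feasible trees are at distance at most $m^2=(|N|-1)^2$. For the complete directed graph, which gives $m(m+1)$ inequalities in $m$ variables, this is the Hirsch bound.*

*Proof.* Let $T^1$ and $T^2$ be feasible trees, with $m\ge1$. Reversing all edges if necessary, we may assume that $T^2$ contains an edge $e=(0,j)$. By (B) there is a feasible branching $T^*$. Summing the constraints along its path from $0$ to $j$ gives the first inequality in

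$$c_e=y_j(T^2)\le y_j(T^*)\le c_e .$$

So $e$ is tight at $y(T^*)$. Putting $e$ in place of the edge of $T^*$ that enters $j$ gives a feasible branching that shares an edge with $T^2$. By Theorem 2 and its Corollary, the distance from $T^1$ to $T^2$ is at most $\binom{m+1}2+\binom m2=m^2$. □

A little more follows at once. Choose node $0$ to be a leaf of $T^1$. Then $|T^1\cap F|\le1$ in the proof of Theorem 2, so $T^1$ is within $1+\binom m2$ pivots of the branching. For strongly connected graphs the bound therefore improves to $m^2-m+1$. The complete graph with $m=2$ and unit costs attains it, since its polytope is a hexagon.

## 5. The simplex method for DTP with positive demands

Let the tree edge $e$ cut off $W$. Call $e$ *upward* if its tail is in $W$, and *downward* otherwise. Its *reduced cost* is the gain in the objective per unit of slack given to $e$. This is $\sum_{i\in W}b_i$ if $e$ is upward, and the negative of that sum if $e$ is downward.

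Dantzig's rule drops an edge of largest reduced cost. If no reduced cost is positive, the tree is optimal. When $b_1,\dots,b_m>0$, the dropped edge is therefore upward, the set $W$ is raised, and the entering edge is one of least slack among those directed into $W$. If no edge is directed into $W$, then DTP is unbounded.

The identification of the leaving edge below is that of [AdCo90]. We count the pivots directly, without a target branching.

**THEOREM 4.** *Let $b_1,\dots,b_m>0$. Starting from any feasible tree, and with ties broken arbitrarily, the simplex method with Dantzig's rule stops after at most $\min\left(|E|-m,\ \binom{m+1}2\right)$ pivots. It ends with an optimal tree unless* DTP *is unbounded.*

*Proof.* Let $S$ be the set of nodes reachable from $0$ by directed paths in the current tree. The leaving edge $(i,j)$ has $j\in S$. Otherwise the tree path from $0$ to $j$ would contain an upward edge, which would cut off a strictly larger set and have a larger reduced cost. The raised set $W$ is disjoint from $S$, since it is cut off by an upward edge. Therefore:

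- the set $S$ never loses a node;
- each leaving edge has its head in $S$ and its tail outside $S$;
- each entering edge has its head outside $S$.

Once $(i,j)$ leaves, no edge directed into $j$ can enter, and no edge directed out of $j$ can leave. So at any time the edges dropped so far are distinct and lie outside the current tree, and there are at most $|E|-m$ of them. Moreover, $(i,j)$ was the only tree edge joining $i$ and $j$, so no later pivot drops an edge joining these two nodes. Hence there are at most $\binom{m+1}{2}$ pivots. □

If the demands $b_1,\dots,b_m$ are only nonnegative, a largest positive reduced cost is still attained by an upward edge with its head in $S$. The same bound holds when ties are broken in favor of such edges. Nonpositive demands are handled by reversing the edges.

## 6. Remarks

The proof of Theorem 2 never examines which edge enters the tree. This is why it needs no maximal solution, no lemmas on terminal values, and no search for a substitute edge. Both terms of the bound come from the single inequality $|T\cap F|\le\min(|F|,m)$.

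As in [AdCo90], the Hirsch bound of Theorem 3 counts all the inequalities of the complete graph, including any that are redundant. We do not claim the bound in terms of the number of facets, or the bound $|E|-m$ between two arbitrary feasible trees of a general graph. The proof of Theorem 2 uses the fact that the target has an edge directed into every nonempty set of nodes not containing $0$. For other targets some variables may have to rise while others fall, and deleting the edges at node $0$ would need a new justification.
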